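# The exact worst-case error of quadratic minimization subject to convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a convex quadratic function over a closed convex set, in particular subject to separable convex constraints. The spectrum of the Hessian lies in a known interval $[\mu,L]$, $0\le\mu<L$, and the number $N$ of gradient evaluations is fixed in advance. We determine the best possible bounds on the final cost error by a weighted sum of the initial cost error and the initial squared distance to the solution. The constants are given by Jacobi elliptic functions. A short recurrence with one projection per step attains them. In dimension at least $2N+2$, no deterministic algorithm improves them, even for one known spherical constraint. At one end of the family, for $\mu>0$, the constraints cost nothing. At the other end, for $\mu=0$, the optimal bound is $\frac L2\tan^2\frac{\pi}{4N+2}\|x^0-\hat x\|^2$, asymptotically $\pi^2/4$ times the unconstrained optimum. The same coefficients give the best possible bound on the projected gradient in terms of the decrease of the cost function.

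## 1 Introduction

This paper concerns the problem

$$\min_{x\in\Omega}f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx,\tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $A$ is symmetric with spectrum in $[\mu,L]$, $0\le\mu<L$. The main examples are products of intervals, discs or other low-dimensional sets, for which the projection is cheap. We write $\hat x$ for a solution, when one exists, and $\kappa=L/\mu$.

For separable constraints and $\mu>0$, Dostál and Kozubek [3] proved that their MPGP algorithm satisfies

$$f(x^N)-f(\hat x)\le\eta^N\big(f(x^0)-f(\hat x)\big).\tag{2}$$

Their best factor is $\eta=1-1/(2\kappa)$, and steplengths above $1/\|A\|$ require a subsymmetric feasible set. They complemented (2) by a bound on the projected gradient. We ask what the best possible estimates of this kind are.

Better estimates than (2) are known for all convex sets and general smooth convex cost functions. Taylor, Hendrickx and Glineur [13] obtained the sharp factor $((\kappa-1)/(\kappa+1))^2$ for gradient projection. Accelerated methods [1, 12] replace $\kappa$ by $\sqrt\kappa$ in the iteration count and converge like $N^{-2}$ when $\mu=0$. Two such methods are exactly optimal in the general class. Prox-ITEM of Upadhyaya et al. [14] reduces the squared distance with the asymptotic factor $(1-\kappa^{-1/2})^2$. For $\mu=0$, OptISTA of Jang, Das Gupta and Ryu [6] has a cost error bound asymptotic to $L\|x^0-\hat x\|^2/N^2$. Drori [4] found exact bounds under weighted initial conditions for unconstrained smooth problems.

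Quadratic functions are easier, at least without constraints. In that case the optimal bounds are classical (see Nemirovsky [11]). With $T_N$ the Chebyshev polynomial, they are

$$\frac{f(x^0)-f(\hat x)}{T_N\big(\frac{L+\mu}{L-\mu}\big)^2}\quad(\mu>0),\qquad\frac{L\|x^0-\hat x\|^2}{2(2N+1)^2}\quad(\mu=0).\tag{3}$$

For one spherical constraint, Carmon and Duchi [2] gave upper and lower bounds of matching order.

We obtain three results for (1).

First, we find the optimal pairs $(\alpha,\beta)$, $0\le\alpha<1$, $\beta\ge0$, in the estimate

$$f(x^N)-f(\hat x)\le\alpha\big(f(x^0)-f(\hat x)\big)+\tfrac12\beta\|x^0-\hat x\|^2,\tag{4}$$

together with an algorithm that attains them given $\mu$, $L$ and $N$. Estimate (2) has this form with $\beta=0$. The other pairs remain informative for singular Hessians.

Second, the matching lower bound shows what the constraints cost. The first bound in (3) survives unchanged. The second does not: the factor $(2N+1)^{-2}$ must be replaced by $\tan^2\frac\pi{4N+2}$. The resulting bound is still asymptotically $32/\pi^2$ times smaller than that of OptISTA.

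Third, we find the optimal constant in the bound on the projected gradient by the decrease of $f$.

Sections 2 and 3 prepare the coefficients, and Section 4 describes the algorithm. The upper bounds are proved in Sections 5 and 6 and applied to equality constraints in Section 7. Section 8 contains the lower bounds.

## 2 Notations and preliminaries

We write $g(x)=Ax-b$ and denote the zero vector by $o$. For any symmetric $H$, even an indefinite one, $\|v\|_H^2$ means $v^THv$. We put

$$A_-=A-\mu I,\qquad A_+=LI-A,\qquad\rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

Both $A_-$ and $A_+$ are positive semidefinite.

The Euclidean projection $x=P_\Omega(y)$ satisfies

$$(x-y)^T(x-w)\le0,\qquad w\in\Omega,\tag{5}$$

that is, $y-x$ belongs to the normal cone $N_\Omega(x)$. The *projected gradient* $g^P(x)$ is the shortest vector in $g(x)+N_\Omega(x)$. For the constraints considered in [3], this agrees with the definition used there. If the least eigenvalue $\lambda_1$ of $A$ is positive, strong convexity gives

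$$f(x)-f(\hat x)\le\|g^P(x)\|^2/(2\lambda_1),\qquad x\in\Omega.\tag{6}$$

We use the Jacobi functions sn, cn, dn with parameter (squared modulus) $m\in[0,1]$; see [15, Chapter 22]. Let

$$K=\int_0^{\pi/2}(1-m\sin^2\varphi)^{-1/2}\,d\varphi.$$

The function sn is odd, and on $[0,K)$ it inverts $x\mapsto\int_0^x((1-y^2)(1-my^2))^{-1/2}dy$. The functions cn and dn are even and positive on $(-K,K)$, with $\operatorname{cn}^2=1-\operatorname{sn}^2$ and $\operatorname{dn}^2=1-m\operatorname{sn}^2$. For $m=0$ the three functions are $\sin,\cos,1$. For $m=1$ they are $\tanh,\operatorname{sech},\operatorname{sech}$, and $K=\infty$. We need the addition formulae

$$\begin{aligned}\operatorname{cn}u\operatorname{cn}v&=\operatorname{cn}(u-v)-\operatorname{sn}u\operatorname{sn}v\operatorname{dn}(u-v),\\ \operatorname{dn}u\operatorname{dn}v&=\operatorname{dn}(u-v)-m\operatorname{sn}u\operatorname{sn}v\operatorname{cn}(u-v),\end{aligned}\tag{7}$$

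and, for $m<1$, the half-argument formulae

$$\operatorname{sn}^2\frac u2=\frac{1-\operatorname{cn}u}{1+\operatorname{dn}u},\qquad\operatorname{sn}^2\Big(K-\frac u2\Big)=\frac{1+\operatorname{cn}u}{1+\operatorname{dn}u}.\tag{8}$$

## 3 Elliptic coefficients

Let $0\le\nu\le L-\mu$ and $\mu+\nu>0$. Define $m$ and $\theta\in(0,K]$ by

$$m=\frac{\mu(L+\nu)}{L(\mu+\nu)},\qquad\operatorname{cn}\theta=\frac{L-\mu-\nu}{L+\mu+\nu},\qquad\text{so that}\quad\operatorname{dn}\theta=\frac{L-\mu+\nu}{L+\mu+\nu}.\tag{9}$$

For $N\ge1$, let $\nu_N$ be the least positive $\nu$ for which

$$(2N+1)\theta=2K.\tag{10}$$

Such a root exists by continuity, since $\theta/K\to0$ as $\nu\to0$ and $\theta=K$ at $\nu=L-\mu$. We call $\nu$ *admissible* if $0\le\nu\le\nu_N$ and $\mu+\nu>0$. In that case $(2N+1)\theta\le2K$. For integers $j$, put

$$s_j=\sqrt{\frac{L+\nu}L}\operatorname{sn}j\theta,\qquad r_j=\sqrt{\frac{L+\nu}{L-\mu}}\operatorname{cn}j\theta,\qquad p_j=(-1)^j\sqrt{\frac{\mu+\nu}{L-\mu}}\operatorname{dn}j\theta,$$

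$$\omega_j=\nu+\mu r_jr_{j-1}-Lp_jp_{j-1}.$$

**Lemma 1** *Let $\nu$ be admissible. Then for all $j$*

$$s_j^2+r_j^2-p_j^2=1,\qquad Lp_j^2-\mu r_j^2=\nu,\qquad s_js_{j-1}+r_jr_{j-1}-p_jp_{j-1}=1.\tag{11}$$

*Moreover, $0=s_0<s_1<\dots<s_N\le1$, with $s_N=1$ for $\nu=\nu_N$. The numbers $r_j$, $(-1)^jp_j$ and $\omega_j$ are positive for $0\le j\le N$.*

*Proof* The first two identities follow by expressing $\operatorname{cn}^2$ and $\operatorname{dn}^2$ through $\operatorname{sn}^2$. Put $S=\operatorname{sn}j\theta\,\operatorname{sn}(j-1)\theta$. By (7), the left side of the third identity is

$$\frac{(L+\nu)\operatorname{cn}\theta+(\mu+\nu)\operatorname{dn}\theta}{L-\mu}+\frac{(L+\nu)S}{L(L-\mu)}\big(L-\mu-L\operatorname{dn}\theta-\mu\operatorname{cn}\theta\big).$$

By (9), the first term equals one and the last bracket vanishes.

The signs and the monotonicity follow from $N\theta<K$. If $\nu=0$, then $s_N=\tanh N\theta<1$. If $\nu>0$, then (8) and (9) give $\operatorname{sn}^2(K-\theta/2)=L/(L+\nu)$. Since $N\theta\le K-\theta/2$, we get $s_N\le1$, with equality under (10). ∎

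**Lemma 2** *(i) If $\mu>0$ and $\nu=0$, then $1-s_N^2=T_N\big(\frac{L+\mu}{L-\mu}\big)^{-2}$.*

*(ii) If $\mu=0$, then $\nu_N=L\tan^2\frac\pi{4N+2}$.*

*(iii) If $\mu>0$, then $\nu_N/(\mu+\nu_N)\le16\rho^{2N}$.*

*Proof* (i) Here $m=1$, $\cosh\theta=(L+\mu)/(L-\mu)$ and $1-s_N^2=\cosh^{-2}N\theta$.

(ii) Here $m=0$, $K=\pi/2$ and $\tan^2(\theta/2)=\nu/L$.

(iii) Let $\nu=\nu_N$. By (8), $m\operatorname{sn}^2(\theta/2)=\mu/L$, so

$$\frac\theta2\ge\int_0^{\operatorname{sn}(\theta/2)}\frac{dy}{1-my^2}=\frac1{2\sqrt m}\ln\frac1\rho.$$

On the other hand, $1-m\sin^2\varphi\ge m\cos^2\varphi$ gives

$$\sqrt mK\le\int_0^{\pi/2}\Big(\frac{\sqrt m\sin\varphi}{\sqrt{1-m\sin^2\varphi}}+\frac{1-\sin\varphi}{\cos\varphi}\Big)d\varphi=\ln\frac{2(1+\sqrt m)}{\sqrt{1-m}}.$$

Thus (10) implies $1-m\le16\rho^{2N+1}$. Finally, $1-m=\frac{L-\mu}L\cdot\frac\nu{\mu+\nu}$ and $\rho\le(L-\mu)/L$. ∎

## 4 EGP algorithm

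We describe the algorithm for general weights, since two choices will be needed. Let $H$ be either $A$ or a multiple of $I$. Let $0\le t_0<t_1<\cdots$, let $\xi_k,\zeta_k$ be real numbers, and let $\tau_k>0$. We write $\Delta t_k=t_k-t_{k-1}$, and similarly for the other sequences. The weights are *balanced* if

$$t_k^2H-2t_kA+\xi_k^2A_-+\zeta_k^2A_+=W\quad\text{does not depend on }k,\tag{12}$$

$$(\Delta t_k)^2H+(\Delta\xi_k)^2A_-+(\Delta\zeta_k)^2A_+=2\tau_kI.\tag{13}$$

**Algorithm 1** Elliptic gradient projection (EGP).

*Step 0. {Initialization.}* Choose $x^0\in\Omega$ and set $u^0=\xi_0x^0$, $v^0=\zeta_0x^0$. Carry out Steps 1–3 for $k=1,2,\dots$

*Step 1. {Hessian multiplication.}*

$$d^k=\Delta t_k(t_{k-1}Hx^{k-1}-b)+\Delta\xi_kA_-u^{k-1}+\Delta\zeta_kA_+v^{k-1}.$$

*Step 2. {Projection.}*

$$y^k=\big(t_{k-1}x^{k-1}-\Delta t_k\,d^k/\tau_k\big)/t_k,\qquad x^k=P_\Omega(y^k).$$

*Step 3. {Update.}*

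$$z^k=\frac{t_kx^k-t_{k-1}x^{k-1}}{\Delta t_k},\qquad u^k=u^{k-1}+\Delta\xi_kz^k,\qquad v^k=v^{k-1}+\Delta\zeta_kz^k.$$

The terms of $d^k$ that contain $A$ or $b$ add up to $\Delta t_k$ times the gradient at a single point. A step therefore costs one gradient evaluation, one projection and $O(n)$ further operations. Only a fixed number of vectors is stored.

The analysis uses the energy

$$E_k(w)=t_kg(w)^T(x^k-w)+\tfrac12t_k^2\|x^k-w\|_H^2+\tfrac12\|u^k-\xi_kw\|_{A_-}^2+\tfrac12\|v^k-\zeta_kw\|_{A_+}^2.$$

The extrapolated point $z^k$ and the way we use convexity are standard for accelerated methods [1]. Designing a method together with its proof follows the approach of Drori and Teboulle [5]. The last two terms of $E_k$ exploit the constant Hessian.

**Lemma 3** *For balanced weights and every $w\in\Omega$,*

$$E_k(w)\le E_0(w)=t_0g(w)^T(x^0-w)+\tfrac12\|x^0-w\|^2_{W+2t_0A}.\tag{14}$$

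*Proof* The formula for $E_0$ follows from (12). In step $k$, the vectors $t_k(x^k-w)$, $u^k-\xi_kw$ and $v^k-\zeta_kw$ change by $\Delta t_k$, $\Delta\xi_k$ and $\Delta\zeta_k$ times $z^k-w$, respectively. Expanding the squares and using (13), we get

$$E_k(w)-E_{k-1}(w)=(z^k-w)^T(d^k+\tau_kz^k-Qw),$$

where

$$Q=t_{k-1}\Delta t_kH-\Delta t_kA+\xi_{k-1}\Delta\xi_kA_-+\zeta_{k-1}\Delta\zeta_kA_++\tau_kI.$$

By (13), $2Q$ is the increment of the left side of (12). Hence $Q=0$.

The point $\bar w=(t_{k-1}x^{k-1}+\Delta t_kw)/t_k$ belongs to $\Omega$, and

$$z^k-w=\frac{t_k}{\Delta t_k}(x^k-\bar w),\qquad d^k+\tau_kz^k=\frac{\tau_kt_k}{\Delta t_k}(x^k-y^k).$$

The scalar product of these vectors is nonpositive by (5). ∎

## 5 Error bounds

To reduce the cost function in $N$ steps, we take an admissible $\nu$ and set

$$H=A,\quad t_k=1-s_Ns_{N-k},\quad\xi_k=s_Nr_{N-k},\quad\zeta_k=s_Np_{N-k},\quad\tau_k=s_N^2\omega_{N-k+1}.\tag{15}$$

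**Theorem 1** *Let $\Omega$ be closed and convex, let the spectrum of $A$ lie in $[\mu,L]$, and let $\nu$ be admissible. Let $x^N$ be generated from $x^0\in\Omega$ by Algorithm 1 with the weights (15). Then for every $w\in\Omega$*

$$f(x^N)-f(w)\le(1-s_N^2)\big(f(x^0)-f(w)\big)+\tfrac12\nu s_N^2\|x^0-w\|^2.\tag{16}$$

*In particular, the following statements hold for any solution $\hat x$.*

*(i) If $\mu>0$ and $\nu=0$, then*

$$f(x^N)-f(\hat x)\le T_N\Big(\frac{L+\mu}{L-\mu}\Big)^{-2}\big(f(x^0)-f(\hat x)\big).$$

*(ii) If $\nu=\nu_N$, then $f(x^N)-f(\hat x)\le\frac12\nu_N\|x^0-\hat x\|^2$. For $\mu=0$ this reads*

$$f(x^N)-f(\hat x)\le\frac L2\tan^2\Big(\frac\pi{4N+2}\Big)\|x^0-\hat x\|^2.$$

*Proof* By Lemma 1, $t_k$ increases from $t_0=1-s_N^2\ge0$ to $t_N=1$. Identities (11) give

$$s_j^2A+r_j^2A_-+p_j^2A_+=A+\nu I,$$

$$(\Delta s_j)^2A+(\Delta r_j)^2A_-+(\Delta p_j)^2A_+=2\omega_jI.$$

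The second relation yields (13). Since $t_k^2-2t_k=s_N^2s_{N-k}^2-1$, the first yields (12) with $W=s_N^2(A+\nu I)-A$.

Thus $W+2t_0A=t_0A+\nu s_N^2I$, and $E_0(w)$ equals the right side of (16). Since $t_N=1$ and $A_\pm$ are positive semidefinite,

$$E_N(w)\ge g(w)^T(x^N-w)+\tfrac12\|x^N-w\|_A^2=f(x^N)-f(w).$$

Now (16) follows from Lemma 3, and the special cases from Lemmas 1 and 2. ∎

The constant in (i) is at most $4\rho^{2N}$. The factor $\rho^2$ is smaller than the asymptotic factor of Prox-ITEM by the ratio $(1+\kappa^{-1/2})^2$. For $N=1$, the algorithm is a superrelaxed gradient projection. Its steplength is $2/(L+\mu)$ in case (i), and $3/(2L)$ in case (ii) with $\mu=0$.

## 6 Bound on the norm of the projected gradient

A stopping test needs a small projected gradient. To obtain one, we run through the coefficients in the opposite order and take the last iterate as the point $w$. The first device is suggested by the H-duality of Kim, Ozdaglar, Park and Ryu [8]. The second comes from the analyses of OGM-G [7] and FISTA-G [9].

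Let $\nu=\nu_N$, so that $s_N=1$. For $k\le N-1$, set

$$H=-\nu I,\quad t_k=\frac1{1-s_k},\quad\xi_k=t_kr_k,\quad\zeta_k=t_kp_k,\quad\tau_k=t_kt_{k-1}\omega_k.\tag{17}$$

**Algorithm 2** EGP for the projected gradient.

*Step 1.* Carry out $N-1$ steps of Algorithm 1 with the weights (17).

*Step 2.* Return $x^N=P_\Omega(y^N)$, where

$$y^N=\frac{b+\nu t_{N-1}x^{N-1}-r_NA_-u^{N-1}-p_NA_+v^{N-1}}{t_{N-1}\omega_N}.$$

This again takes $N$ gradient evaluations and $N$ projections.

**Theorem 2** *Let $\Omega$ be closed and convex, let the spectrum of $A$ lie in $[\mu,L]$, and let $x^0\in\Omega$. Then the output of Algorithm 2 satisfies*

$$\|g^P(x^N)\|^2\le2\nu_N\big(f(x^0)-f(x^N)\big).\tag{18}$$

*Proof* We first check that the weights are balanced. By (11), the left side of (12) is

$$t_k^2\big(1-s_k^2-2(1-s_k)\big)A=-A.$$

By (11) again, the coefficient of $A$ on the left of (13) is

$$(\Delta\xi_k)^2-(\Delta\zeta_k)^2=(\Delta t_k)^2-(t_ks_k-t_{k-1}s_{k-1})^2.$$

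It vanishes because $t_ks_k=t_k-1$. The coefficient of $I$ is $2t_kt_{k-1}\omega_k$, as required. Since $t_0=1$ and $W=-A$, Lemma 3 gives

$$E_{N-1}(w)\le f(x^0)-f(w),\qquad w\in\Omega.\tag{19}$$

Take $w=x^N$, write $t=t_{N-1}$, and put

$$X=t(x^{N-1}-w),\qquad U=u^{N-1}-\xi_{N-1}w,\qquad V=v^{N-1}-\zeta_{N-1}w,$$

$$R=\nu X-r_NA_-U-p_NA_+V.$$

The matrix that multiplies $w$ in $R$ is

$$t\big(-\nu I+r_Nr_{N-1}A_-+p_Np_{N-1}A_+\big)=t\big((1-s_{N-1})A-\omega_NI\big)=A-t\omega_NI.$$

Consequently $R-g(w)=t\omega_N(y^N-x^N)\in N_\Omega(x^N)$, which implies

$$\|g^P(x^N)\|\le\|R\|,\qquad g(w)^TX\ge R^TX.$$

Since $s_N=1$, we have $r_N^2A_-+p_N^2A_+=\nu I$. The Cauchy–Schwarz inequality, applied to each coordinate in an eigenbasis of $A$, gives

$$\|R-\nu X\|^2\le\nu\big(\|U\|_{A_-}^2+\|V\|_{A_+}^2\big).$$

Therefore

$$E_{N-1}(x^N)\ge R^TX-\frac\nu2\|X\|^2+\frac1{2\nu}\|R-\nu X\|^2=\frac{\|R\|^2}{2\nu}.$$

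Together with (19), this proves (18). ∎

MPGP does not need a lower bound on the spectrum. Theorem 2 lets us dispense with it too, by the usual device of testing a guess [12].

**Corollary 1** *Let $A$ be positive definite, let only $L\ge\|A\|$ be known, and suppose that $g^P$ can be computed from the gradient, as it can for the constraints of [3]. Let $\chi=(\ln\varepsilon^{-1})^{1/3}\ge3$. Then $\|g^P\|$ can be reduced by the factor $\varepsilon$ with at most*

$$\big(\tfrac12+O(\chi^{-1})\big)\sqrt{L/\lambda_1}\,\ln\varepsilon^{-1}$$

*gradient evaluations and as many projections. The implied constant is absolute.*

*Proof* Start with $N=1$. Run Algorithm 2 from the current point with the guess $\mu=L\tanh^2(\chi/(2N))$, for which $\rho^N=e^{-\chi}$. Accept the result if $\|g^P\|$ has been reduced by the factor $e^{2-\chi}$. Otherwise discard it and replace $N$ by $\lceil(1+1/\chi)N\rceil$. Repeat.

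Let $N_*=\frac\chi2\sqrt{L/\lambda_1}$. If $N\ge N_*$, then $\mu\le\lambda_1$, and Lemma 2(iii) gives $\nu_N/\mu\le32e^{-2\chi}$. The run is then accepted, by (6) and (18).

A run with its test costs at most $N+1$ evaluations. The discarded runs therefore cost at most $2(\chi+1)N_*$ in total. At most $\lceil\chi^3/(\chi-2)\rceil$ accepted runs are needed, each costing at most $(1+1/\chi)N_*+2$. The sum is at most $(1+O(\chi^{-1}))\chi^2N_*$. ∎

## 7 Separable and equality constraints

Suppose that the constraint $Cx=o$ is added to (1) and that $o\in\Omega$. Theorem 3 of [3] bounds the number of iterations independently of the conditioning of $C$. Combining Theorem 2 with the standard quadratic penalty gives an explicit bound of this type.

**Corollary 2** *Let $\mu>0$, $\|C\|\le c$, $\varepsilon>0$ and $\varrho=1/(\mu\varepsilon^2)$. Apply Algorithm 2 to $f_\varrho(x)=f(x)+\frac\varrho2\|Cx\|^2$ on $\Omega$, with $x^0=o$, the interval $[\mu,L+\varrho c^2]$, and*

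$$N\ge\frac14\sqrt{\frac L\mu+\frac{c^2}{\mu^2\varepsilon^2}}\;\ln\big(16(1+\varepsilon^{-2})\big).$$

*Then $Cx^N$ and the projected gradient of $f_\varrho$ at $x^N$ both have norm at most $\varepsilon\|b\|$.*

*Proof* For the enlarged interval, $\rho\le\exp\big(-2\sqrt{\mu/(L+\varrho c^2)}\big)$, so Lemma 2(iii) gives $\nu_N\le\mu\varepsilon^2$. Since $f\ge-\|b\|^2/(2\mu)$, Theorem 2 yields

$$\frac{\|g_\varrho^P(x^N)\|^2}{2\nu_N}+\frac\varrho2\|Cx^N\|^2\le-f(x^N)\le\frac{\|b\|^2}{2\mu}.$$

Both claims follow. ∎

## 8 Worst-case problems

An *$N$-step method* is any deterministic procedure that knows $\Omega$, $x^0$, $\mu$ and $L$, evaluates $f$ and $g$ at $N$ adaptively chosen points of $\mathbb R^n$, and returns a point. Its other computations, including projections, are unrestricted. Knowing $b=-g(o)$ amounts to one evaluation.

We write $\mathcal K_i(B,c)=\operatorname{Span}(c,Bc,\dots,B^{i-1}c)$. For $B$ of order $N+1$, we call $c$ *cyclic* if $\mathcal K_{N+1}(B,c)=\mathbb R^{N+1}$.

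The worst Hessian is built from the coefficients of Section 3. The three-term relation used below is of the kind known from integrable billiards [10].

**Lemma 4** *Let $\nu$ be admissible. There are a symmetric matrix $B$ of order $N+1$ with spectrum in $[\mu,L]$ and a cyclic vector $e$ such that $\phi(y)=\frac12y^TBy-e^Ty$ satisfies*

$$\min_{y\in\mathcal K_N(B,e)}\phi(y)=-\tfrac12s_N^2\,e^T(B+\nu I)^{-1}e.\tag{20}$$

*Proof* Put $\mathbf c_j=(1,s_j,r_j,p_j)^T$ and $\Lambda=\operatorname{diag}(-\nu,0,\mu,L)$. Let $[\cdot,\cdot]$ be the bilinear form with the matrix $\operatorname{diag}(-1,1,1,-1)$. Lemma 1 says that

$$[\mathbf c_j,\mathbf c_j]=[\mathbf c_j,\mathbf c_{j-1}]=[\Lambda\mathbf c_j,\mathbf c_j]=0,\qquad[\Lambda\mathbf c_j,\mathbf c_{j-1}]=\omega_j.\tag{21}$$

Let $0\le j<N$ and $n_j=-[\mathbf c_{j+1},\mathbf c_{j-1}]$. Then

$$2n_j=(s_{j+1}-s_{j-1})^2+(r_{j+1}-r_{j-1})^2-(p_{j+1}-p_{j-1})^2>0.$$

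Indeed, $s_{j+1}>s_{j-1}$, the numbers $p_{j\pm1}$ have the same sign, and $|p|=\sqrt{(\nu+\mu r^2)/L}$ is a 1-Lipschitz function of $r$.

By (21) and $n_j\ne0$, the vectors $\mathbf c_{j-1},\mathbf c_j,\mathbf c_{j+1}$ are linearly independent, and their orthogonal complement with respect to the form is spanned by $\mathbf c_j$. It follows that

$$\Lambda\mathbf c_j=-\nu\mathbf c_j+\frac{\omega_{j+1}}{n_j}(\mathbf c_j-\mathbf c_{j-1})+\frac{\omega_j}{n_j}(\mathbf c_j-\mathbf c_{j+1}),\tag{22}$$

because the difference of the two sides lies in this complement and has zero first coordinate.

Define a tridiagonal matrix $M$, acting on $y=(y_0,\dots,y_N)^T$, by

$$(My)_j=-\nu y_j+\frac{\omega_{j+1}}{n_j}(y_j-y_{j-1})+\frac{\omega_j}{n_j}(y_j-y_{j+1}),\qquad0\le j<N,$$

where $y_{-1}$ stands for $y_1$, and by $(My)_N=dy_N-ay_{N-1}$, where

$$a=\frac{L-\mu}{r_{N-1}/r_N-p_{N-1}/p_N}>0,\qquad d=\mu+a\frac{r_{N-1}}{r_N}.$$

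Let $s,r,p$ be the vectors with entries $s_j,r_j,p_j$, $0\le j\le N$. The sequences $r_j$ and $p_j$ are even in $j$. Hence (22) and the choice of $a,d$ give $Mr=\mu r$ and $Mp=Lp$.

The entries next to the diagonal of $M$ are negative. Thus $B=DMD^{-1}$ is symmetric for some positive diagonal $D$ whose last entry is one. Its eigenvector $Dr$ is positive, and $Dp$ alternates in sign. By the Perron–Frobenius theorem, $\mu$ is the least and $L$ the greatest eigenvalue of $B$. The last coordinate vector $e$ is cyclic, and $\mathcal K_N(B,e)=\{y:y_0=0\}$.

Put $\gamma=d+\nu-a$. For the vector $\mathbf 1$ of ones, $(M+\nu I)\mathbf 1=\gamma e$. Since $\mu+\nu>0$, we obtain $\gamma\ne0$ and $e^T(B+\nu I)^{-1}e=1/\gamma$. Next, by (21), the vector

$$d\mathbf c_N-a\mathbf c_{N-1}-\Lambda\mathbf c_N=(\gamma,\ ds_N-as_{N-1},\ 0,\ 0)^T$$

is orthogonal to $\mathbf c_N$ in the form. This means that $s_N(Ms)_N=\gamma$. By (22), $(Ms)_j=0$ for $1\le j<N$.

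Consequently $y^*=s_NDs/\gamma$ satisfies $y_0^*=0$ and $(By^*-e)_j=0$ for $j\ge1$. It therefore minimizes $\phi$ on $\mathcal K_N(B,e)$, and $\phi(y^*)=-\frac12e^Ty^*=-s_N^2/(2\gamma)$. ∎

The next lemma is the classical resisting oracle argument; compare [2, 11].

**Lemma 5** *Let $B$ be as in Lemma 4, let $c$ be cyclic, let $n\ge2N+2$, and let $x^0=o\in\Omega$. For every $N$-step method there is $Z\in\mathbb R^{n\times(N+1)}$ with $Z^TZ=I$ such that, for*

$$A=\mu I+Z(B-\mu I)Z^T,\qquad b=Zc,$$

*the output $x$ satisfies $y=Z^Tx\in\mathcal K_N(B,c)$. The spectrum of $A$ lies in $[\mu,L]$, and*

$$f(x)\ge\tfrac12y^TBy-c^Ty,\qquad\|g(x)\|\ge\|By-c\|.\tag{23}$$

*Proof* Let $q_1,\dots,q_{N+1}$ be orthonormal, with $q_1,\dots,q_i$ spanning $\mathcal K_i(B,c)$. Denote by $\bar x^i$ the $i$-th point named by the method, with $\bar x^{N+1}=x$. When $\bar x^i$ is named, choose $Zq_i$ as a unit vector orthogonal to $\bar x^1,\dots,\bar x^i$ and to $Zq_1,\dots,Zq_{i-1}$. These are at most $2N+1$ conditions.

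Whatever the later choices, $Z^T\bar x^i\in\mathcal K_{i-1}(B,c)$. Hence $f(\bar x^i)$ and $g(\bar x^i)$ are determined by the vectors already chosen, and the answers are consistent. The remaining claims follow by splitting $\mathbb R^n$ into the range of $Z$ and its orthogonal complement. ∎

**Theorem 3** *Let $n\ge2N+2$ and $x^0=o$. The following statements hold for every $N$-step method, with $x$ its output and with Hessians whose spectrum lies in $[\mu,L]$.*

*(i) For every admissible $\nu$, there is a problem (1) whose feasible set is a ball, with a unique solution $\hat x\ne x^0$, such that*

$$f(x)-f(\hat x)\ge(1-s_N^2)\big(f(x^0)-f(\hat x)\big)+\tfrac12\nu s_N^2\|x^0-\hat x\|^2.$$

*(ii) There is a problem with $\Omega=\mathbb R^n$ and $g(x^0)\ne o$ such that*

$$\|g(x)\|^2\ge2\nu_N\big(f(x^0)-f(x)\big).$$

*If $\mu>0$, then also $\|g(x)\|^2\ge2\nu_N(1-16\rho^{2N})\big(f(x^0)-f(\hat x)\big)$.*

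*Proof* (i) Let $w^*=(B+\nu I)^{-1}e$ and $\Omega=\{x:\|x\|\le\|w^*\|\}$. This set is fixed before the method starts. Apply Lemma 5 with $c=e$.

The point $\hat x=Zw^*$ is the unique minimizer of $f+\frac\nu2\|\cdot\|^2$ on $\mathbb R^n$, and it lies on the boundary of $\Omega$. It is therefore the unique solution of (1). By (20) and (23),

$$f(x)\ge-\tfrac12s_N^2e^Tw^*=s_N^2\Big(f(\hat x)+\frac\nu2\|\hat x\|^2\Big).$$

Subtract $f(\hat x)$ and use $f(x^0)=0$.

(ii) Take $\nu=\nu_N$ and $G=(B+\nu I)^{1/2}$, and apply Lemma 5 with the cyclic vector $c=G^{-1}e$. Then $Gy\in\mathcal K_N(B,e)$. By (23), (20) and $s_N=1$,

$$\|g(x)\|^2+2\nu f(x)\ge y^TBG^2y-2c^TG^2y+\|c\|^2=2\phi(Gy)+e^T(B+\nu I)^{-1}e\ge0.$$

This is the first claim. If $\mu>0$, then (6) turns it into

$$(1+\nu_N/\mu)\|g(x)\|^2\ge2\nu_N\big(f(x^0)-f(\hat x)\big),$$

and Lemma 2(iii) completes the proof. ∎

By (i), neither coefficient in (16) can be reduced while the other is kept. By continuity in $\nu$, the coefficient $\alpha=1-s_N^2$ takes every value between $0$ and the constant of Theorem 1(i) when $\mu>0$, and every value in $[0,1)$ when $\mu=0$. Theorem 1 therefore gives all the optimal pairs in (4).

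By (ii), the constant in (18) cannot be reduced either. A smaller one would force $g(x)=o$ and $f(x)=f(x^0)$, which contradicts $g(x^0)\ne o$.

## 9 Comments and conclusions

Theorems 1 and 3 replace estimate (2) by a family of estimates that no deterministic method can improve uniformly in the dimension. They need neither separability, subsymmetry nor strict convexity. A single spherical constraint is already as hard as an arbitrary convex set. For $\mu=0$, the constraints increase the optimal bound in terms of the initial distance by exactly

$$(2N+1)^2\tan^2\frac\pi{4N+2},$$

a factor that decreases from $3$ to $\pi^2/4$.

Theorem 1 extends to $f+\psi$ with any closed proper convex $\psi$, such as an $\ell_1$ term. Replace the projection by the proximal mapping of $(\Delta t_k)^2\psi/(\tau_kt_k)$ and add $t_k(\psi(x^k)-\psi(w))$ to $E_k$. The scalar product at the end of the proof of Lemma 3 is then at most $t_k(\psi(\bar w)-\psi(x^k))$, and convexity of $\psi$ gives $E_k\le E_{k-1}$.

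The exact constants require $N$, $\mu$ and $L$ in advance, and we do not claim that the intermediate iterates decrease $f$. Feasible descent steps, such as the conjugate gradient steps of MPGP, can be inserted between runs without affecting Theorem 1(i). The analysis assumes exact arithmetic and does not cover randomized methods. If $f(x^N)$ is replaced by $f(\hat x)$ in (18), as in [3], we have proved optimality only for $\mu>0$ and up to the factor $1-16\rho^{2N}$.
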